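# A Stability Dichotomy for Finite-Horizon Covariance Control of Nonsingular Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-energy steering of a fully observed discrete linear time-varying stochastic system to a prescribed Gaussian distribution. Goldshtein and Tsiotras expressed the optimal linear controller through the solution $\Lambda$ of a matrix equation. We determine when this controller is stable under errors in the target, uniformly up to the boundary of the reachable set. For controllable systems with invertible state matrices and positive definite initial covariance, one subspace condition decides the question. If it holds, the optimal control is Hölder continuous on bounded sets of reachable targets, with sharp exponent $1/2$, and $\Lambda$ grows like $s^{-1/2}$ at distance $s$ from the boundary. If it fails, even the minimum energy is discontinuous, and $\Lambda$ grows like $s^{-1}$ along a sequence of targets. We also show that finding the optimal linear controller is NP-hard when the initial covariance may be singular.

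## I. Introduction

This paper concerns steering a discrete linear stochastic system between two Gaussian distributions in a fixed time, with the least expected control energy. Noise bounds the final covariance from below, so the tightest specifications lie on the boundary of the reachable set. We ask whether the optimal controller behaves stably there.

Covariance control began with the steady-state assignment problem [2]. Finite horizons were treated in continuous time in [3], and in discrete time with a relaxed terminal constraint in [4]. Goldshtein and Tsiotras [1, Theorem 1] kept the exact constraint. They split the system into diffusion-less subsystems and obtained the optimal linear law from a matrix equation for a multiplier $\Lambda$. Their theorem presupposes an exact solution of that equation.

Liu, Rapakoulias and Tsiotras [5] proved existence and uniqueness, and showed that the multiplier depends homeomorphically on the target. They assume controllability, invertible state matrices and a positive definite initial covariance. They also require an interior target, and that later inputs can cancel every disturbance but the last. Liu and Tsiotras [6] determined the reachable set. Exact semidefinite formulations and Markov realizations appear in [5], [7]–[9]. To our knowledge, no stability estimate that is uniform up to the boundary is known for noisy systems. Without noise, one follows from the closed-form solution and the Hölder continuity of the matrix square root [10].

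#### Main Contribution

For controllable systems with invertible state matrices, positive definite initial covariance and arbitrary noise channels, Theorem 1 gives a necessary and sufficient condition for stability on the whole reachable set.

- When the condition holds, a residual $\varepsilon$ in the equation of [1] causes a control error $O(\sqrt\varepsilon)$, uniformly over bounded sets of targets. The exponent is sharp.
- When it fails, the residual can tend to zero while the excess energy stays bounded away from zero. This can happen for systems satisfying the assumptions of [5], including the first example of [1].

For time-invariant systems with nonzero noise, the condition is one rank test. Since [1] also allows a singular initial covariance, we show in Theorem 2 that optimizing over linear laws is then NP-hard.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $W^+$ for the pseudoinverse, and $\langle X,Y\rangle=\operatorname{Tr}X^\top Y$.

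Section II formulates the problem, and Section III proves the main theorem. Section IV treats singular initial covariances. Section V gives examples. The central estimate is proved in the appendix.

## II. Problem Statement

### A. Problem Formulation

Consider
$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N,\tag{1}$$
where $x_k\in\mathbb R^n$, and $x_0\sim\mathcal N(0,\Sigma_0)$ and the $w_k\sim\mathcal N(0,I)$ are independent. Mean steering decouples and is solved in [1, Proposition 1], so all means are taken to be zero.

A control is *admissible* if it is square integrable and adapted to a filtration $(\mathcal F_k)$ for which $x_0$ is $\mathcal F_0$-measurable, and $w_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Nonlinear and randomized controls are thus allowed. A control *reaches* $\Sigma$ if $\mathbb E[x_{N+1}x_{N+1}^\top]=\Sigma$. Its cost is
$$J=\|u\|_{L^2}^2=\mathbb E\sum_{k=0}^N|u_k|^2 .$$
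Let $V(\Sigma)$ be the infimum of $J$ over the controls that reach $\Sigma$. The function $V$ is convex, since one may choose between two controls by a coin tossed at time $0$.

Put $y_0=x_0$ and $y_i=G_{i-1}w_{i-1}$. As in [1], a *linear law* has the form $u_k=\sum_{i\le k}L_k^{(i)}y_i$. It produces a Gaussian final state.

### B. System Dynamics

Let $A_{N,i}=A_N\cdots A_i$ and $A_{N,N+1}=I$. Define
$$B_{N,k}=A_{N,k+1}B_k,\qquad \bar B_i=[B_{N,i},\dots,B_{N,N}],\qquad W_i=\bar B_i\bar B_i^\top,\qquad W_{N+1}=0 .$$
The subspaces $\mathcal R_i=\operatorname{range}W_i$ decrease with $i$. Let $\Pi_i$ be the orthogonal projector onto $\mathcal R_i^\perp$. We assume controllability, $W_0\succ0$, throughout.

For $x\in\mathcal R_i$, the number $|x|_i^2=x^\top W_i^+x$ is the least energy that displaces the final state by $x$ using inputs from time $i$ on. Hence $|x|_i\ge|x|_0$.

Write $y_i=C_i\omega_i$, where $C_i$ has full column rank $r_i\ge0$ and $\omega_i\sim\mathcal N(0,I)$. Put $F_i=A_{N,i}C_i$. The problem is *regular* if $\Sigma_0\succ0$ and all $A_k$ are invertible. Equivalently, $F_0$ is invertible.

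The superposition used in [1] extends to every admissible control. Apply $\mathbb E[\cdot|\mathcal F_i]-\mathbb E[\cdot|\mathcal F_{i-1}]$, with $\mathcal F_{-1}$ trivial, to $x_{N+1}$ and to $(u_i,\dots,u_N)$. Call the results $z_i$ and $U^{(i)}$. Then $z_i=F_i\omega_i+\bar B_iU^{(i)}$, and orthogonality of martingale differences gives
$$\Sigma=\sum_{i=0}^{N+1}\mathbb E[z_iz_i^\top],\qquad J\ge\sum_{i}\mathbb E|z_i-F_i\omega_i|_i^2 .\tag{2}$$
Equality holds exactly for the least-norm inputs $U^{(i)}=\bar B_i^\top W_i^+(z_i-F_i\omega_i)$.

Call $Z=[Z_0,\dots,Z_{N+1}]$ a *response* if the columns of $Z_i-F_i$ lie in $\mathcal R_i$ for every $i$. Every linear law has $z_i=Z_i\omega_i$ for some response. Conversely, a response together with least-norm inputs defines a linear law. Its final covariance is $ZZ^\top$ and its cost is
$$J(Z)=\sum_i\langle Z_i-F_i,\,W_i^+(Z_i-F_i)\rangle .\tag{3}$$
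The $L^2$ distance between two such laws is equivalent to $\|Z-Z'\|$.

For a general control, regression on $\omega_i$ gives $z_i=Z_i\omega_i+\nu_i$, where $Z$ is a response and $\nu_i\in\mathcal R_i$ is uncorrelated with $\omega_i$. Replace the $\nu_i$ by independent Gaussian vectors with the same covariances $\Xi_i$, and use least-norm inputs. The final covariance $ZZ^\top+\sum\Xi_i$ is unchanged. The cost becomes $J(Z)+\sum\operatorname{Tr}W_i^+\Xi_i$, which is no larger. By compactness, every reachable target has an optimal control of this form. Adding independent noise to $z_0$ also gives
$$V(\Sigma+P)\le V(\Sigma)+\operatorname{Tr}W_0^{-1}P\qquad(P\succeq0).\tag{4}$$

For $i=1,\dots,N+1$, define
$$S_i(\Sigma)=\Pi_i\Big(\Sigma-\sum_{j\ge i}F_jF_j^\top\Big)\Pi_i .\tag{5}$$
Kernels and eigenvalues of $S_i$ are always taken on $\mathcal R_i^\perp$. Since $\Pi_iz_j=\Pi_iF_j\omega_j$ for $j\ge i$, every control reaching $\Sigma$ satisfies
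$$S_i(\Sigma)=\sum_{j<i}\Pi_i\,\mathbb E[z_jz_j^\top]\,\Pi_i .\tag{6}$$

**Proposition 1.** *A linear law reaches $\Sigma$ if and only if $S_i(\Sigma)\succeq0$ and $\operatorname{rank}S_i(\Sigma)\le r_0+\dots+r_{i-1}$ for all $i$.*

*Proof.* Necessity follows from (6). For sufficiency we use a standard completion argument (cf. [11]). We construct factors $X_iX_i^\top=S_i$ with $r_0+\dots+r_{i-1}$ columns, starting from an empty $X_0$.

Given $X_i$, take any factor $X$ of $S_{i+1}$ of the required size. By (5), the rows of $\Pi_iX$ and of $[X_i,\Pi_iF_i]$ have the same Gram matrix. Hence $\Pi_iXO=[X_i,\Pi_iF_i]$ for some orthogonal $O$. Put $X_{i+1}=XO$.

The matrix $Z=[X_{N+1},F_{N+1}]$ satisfies $ZZ^\top=\Sigma$. Downward induction gives $\Pi_i[Z_0,\dots,Z_i]=[X_i,\Pi_iF_i]$, so $Z$ is a response. ∎

For a regular problem $r_0=n$, and the rank conditions are void. The reachable set is then
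$$\mathcal S=\{\Sigma:\ S_i(\Sigma)\succeq0\text{ for all }i\},$$
as found in [6, Theorem 3]. The spectral-norm distance from $\Sigma\in\mathcal S$ to the boundary is $s(\Sigma)=\min_i\lambda_{\min}(S_i(\Sigma))$.

## III. Optimal Covariance Steering

The problem is assumed regular throughout this section.

### A. The Optimal Controller

The controller of [1, Theorem 1] is
$$u_k^\Lambda=-\sum_{i\le k}B_{N,k}^\top\Lambda(I+W_i\Lambda)^{-1}A_{N,i}\,y_i ,\tag{7}$$
where $\Lambda=\Lambda^\top$ must solve, for the target $\Sigma_F$,
$$\Sigma(\Lambda):=\sum_{i=0}^{N+1}(I+W_i\Lambda)^{-1}F_iF_i^\top(I+\Lambda W_i)^{-1}=\Sigma_F .\tag{8}$$
To discuss stability we need the optimal control on the boundary as well. We obtain it by convex duality after one step of facial reduction [12].

Call a pair $(\Lambda,\Gamma)$ of symmetric matrices *proper* if $\Gamma\succeq0$ and
$$D:=W_0^{-1}+\Lambda$$
is positive definite on $\ker\Gamma$. For $a\in\mathbb R^n$, define $\Psi_ia$ in two steps. First minimize $z^\top\Gamma z$ over $z\in a+\mathcal R_i$. Then, among the minimizers, minimize $|z-a|_i^2+z^\top\Lambda z$.

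The first minimizers form an affine space parallel to $\mathcal R_i\cap\ker\Gamma$. The second function is strictly convex there, because $|x|_i\ge|x|_0$. Thus $\Psi_i$ is a well-defined linear map, continuous in $\Lambda$.

If $\Gamma\mathcal R_i=0$, the first step is void and $\Psi_i=(I+W_i\Lambda)^{-1}$. The matrix $R_i=\Psi_iW_i$ is then the inverse of the positive definite form $W_i^++\Lambda$ on $\mathcal R_i$, extended by zero. So $R_i\succeq0$ has range $\mathcal R_i$. The derivative of $\Psi_i$ with respect to $\Lambda$ in the direction $X$ is $-R_iX\Psi_i$. For $\Gamma=0$, the response $Z_i=\Psi_iF_i$ gives the law (7).

**Proposition 2.**

1. *For a proper pair, the response $Z_i=\Psi_iF_i$ gives the only optimal admissible control for the target $ZZ^\top$. Moreover, $\operatorname{range}Z_0=\ker\Gamma$.*
2. *Every $\Sigma\in\mathcal S$ arises in this way with $\Gamma=\sum_i\Gamma_i$, where $\Gamma_i$ is the orthogonal projector onto $\ker S_i(\Sigma)$.*
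3. *The map $\Lambda\mapsto\Sigma(\Lambda)$ is a diffeomorphism from $\{\Lambda\succ-W_0^{-1}\}$ onto the interior of $\mathcal S$. For such $\Lambda$ and all $\Sigma'\in\mathcal S$,*
$$V(\Sigma')\ge V(\Sigma(\Lambda))-\langle\Lambda,\Sigma'-\Sigma(\Lambda)\rangle .\tag{9}$$

*Proof.* 1) By (2) and pointwise minimization, this law is the only control that first minimizes $\mathbb E[x_{N+1}^\top\Gamma x_{N+1}]$ and then minimizes $J+\mathbb E[x_{N+1}^\top\Lambda x_{N+1}]$. Both terminal terms are fixed by the target, so the law is the unique optimum.

Since $\mathcal R_0=\mathbb R^n$, we have
$$\Gamma Z_0=0,\qquad x^\top DZ_0=x^\top W_0^{-1}F_0\quad(x\in\ker\Gamma).\tag{10}$$
Thus $x\mapsto x^\top DZ_0$ is injective on $\ker\Gamma$, and $\operatorname{range}Z_0=\ker\Gamma$.

2) We have $\langle\Gamma,\Sigma'\rangle=\sum_i\langle\Gamma_i,S_i(\Sigma')\rangle+\text{const}$. The minimizers of this function on $\mathcal S$ form the face on which all $S_i(\Sigma')\Gamma_i$ vanish. The point $\Sigma$ lies in the relative interior of this face, since each $S_i(\Sigma)$ is positive definite on the orthogonal complement of its kernel. By [13, Theorem 23.4], the restriction of $V$ to the face has a subgradient $-\Lambda$ at $\Sigma$.

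An optimal control $z_i=Z_i\omega_i+\nu_i$ for $\Sigma$ therefore solves the two-step minimization of part 1. Varying $Z_0$ gives (10), and shows that $D\succeq0$ on $\ker\Gamma$. If $x\in\ker\Gamma$ and $x^\top Dx=0$, then $x^\top DZ_0=0$, so $x=0$ by (10). The pair is therefore proper, and part 1 identifies the control.

3) If $D\succ0$, then $Z_0=D^{-1}W_0^{-1}F_0$ is invertible, so $\Sigma(\Lambda)$ is interior by (6). Surjectivity is part 2. The map is injective because the target determines $Z_0$, and hence $D$. Its derivative $\dot\Sigma$ in a direction $X\ne0$ satisfies
$$\langle X,\dot\Sigma\rangle=-2\sum_i\langle XZ_i,R_iXZ_i\rangle<0,$$
so the inverse function theorem applies. Inequality (9) restates the minimization in part 1 with $\Gamma=0$. ∎

Write $u^\star(\Sigma)$ and $Z^\star(\Sigma)$ for the optimal control and its response. For an interior target, $\Lambda$ denotes the multiplier in part 3.

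### B. Dependence on the Target

Call stage $i$ *excited* if $r_i>0$. Only excited stages contribute columns to a response. Let
$$\mathbb R^n=\mathcal R^1\supsetneq\dots\supsetneq\mathcal R^d$$
be the distinct nonzero subspaces $\mathcal R_i$ at excited stages, and put $\mathcal R^{d+1}=\{0\}$. An excited stage, and each of its columns, has *level* $\ell$ if $\mathcal R_i=\mathcal R^\ell$. Let $\mathcal E^\ell$ be the span of the columns of the $F_i$ of level $\ell$. The deciding condition is
$$\mathcal R^{\ell-1}\subseteq\mathcal R^\ell+\mathcal E^\ell,\qquad \ell=2,\dots,d.\tag{H}$$
In words, whenever control authority is lost, the noise entering at the new level must excite the lost directions.

**Theorem 1.** *Let (1) be controllable, with $\Sigma_0\succ0$ and all $A_k$ invertible.*

*(a) Suppose (H) holds. For every bounded $\mathcal B\subset\mathcal S$ there is a constant $C$ such that*
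$$\|u^\star(\Sigma)-u^\star(\Sigma')\|_{L^2}\le C\,\|\Sigma-\Sigma'\|^{1/2}\qquad(\Sigma,\Sigma'\in\mathcal B),\tag{11}$$
*and, for $\Sigma\in\mathcal B$ with $s(\Sigma)>0$,*
$$C^{-1}s(\Sigma)^{-1/2}\le\|W_0^{-1}+\Lambda\|\le C\,s(\Sigma)^{-1/2}.\tag{12}$$
*The exponent in (11) cannot be increased at any boundary point of $\mathcal S$.*

*(b) Suppose (H) fails. Then there are $\Sigma\in\mathcal S$, a constant $c>0$, and interior targets $\Sigma^{(j)}\to\Sigma$ with multipliers $\Lambda^{(j)}$ such that*
$$V(\Sigma^{(j)})\ge V(\Sigma)+c,\qquad\|\Lambda^{(j)}\|\ge c/s(\Sigma^{(j)}).\tag{13}$$
*In particular, both $V$ and $u^\star$ are discontinuous. The order $1/s$ is the largest possible on bounded sets.*

Part (a) rests on the following estimate.

**Proposition 3.** *Assume (H), and let $\mathcal B\subset\mathcal S$ be bounded. There is $C$ such that, at every $\Sigma\in\mathcal B$ with $s=s(\Sigma)>0$, we have $\|D\|\le Cs^{-1/2}$, and the derivative of $Z^\star$ in any symmetric direction $\Delta$ has norm at most $Cs^{-1/2}\|\Delta\|$.*

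The proof is in the appendix.

We use the following notation. Let $i_\ell$ be the first excited stage of level $\ell\le d$, and let $i_{d+1}$ be the first stage with $W_i=0$. Let $Z^\ell$, $Z^{<\ell}$ and $Z^{\le\ell}$ collect the columns of the indicated levels. For any response $Z$ and $\ell\le d$, (6) gives
$$v^\top S_{i_{\ell+1}}(ZZ^\top)\,v=|v^\top Z^{\le\ell}|^2\qquad(v\perp\mathcal R^{\ell+1}).\tag{14}$$

*Proof of Theorem 1(a).* First, $Z^\star(\Sigma+tI)\to Z^\star(\Sigma)$ as $t\downarrow0$. Indeed, these responses are bounded. Every limit point has covariance $\Sigma$ and, by (4), cost at most $V(\Sigma)$. Uniqueness identifies it.

Let $\varepsilon=\|\Sigma-\Sigma'\|$. Join $\Sigma$, $\Sigma+\varepsilon I$, $\Sigma'+\varepsilon I$ and $\Sigma'$ by straight segments. We have $s\ge t$ at $\Sigma+tI$ and at $\Sigma'+tI$, and $s\ge\varepsilon$ on the middle segment. Proposition 3, applied to a bounded set containing all such paths, gives
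$$\|Z^\star(\Sigma)-Z^\star(\Sigma')\|\le2C\int_0^\varepsilon t^{-1/2}\,dt+C\sqrt\varepsilon=5C\sqrt\varepsilon .$$
This proves (11).

The upper bound in (12) is part of Proposition 3. For the lower bound, (6) and $Z_0=D^{-1}W_0^{-1}F_0$ give $s\ge\lambda_{\min}(Z_0Z_0^\top)\ge c\|D\|^{-2}$.

At a boundary point $\Sigma$, take a unit vector $v\in\ker S_i(\Sigma)$ for some $i$. By (6), the row $v^\top[Z_0^\star,\dots,Z_{i-1}^\star]$ has norm $0$ at $\Sigma$ and norm $\sqrt t$ at $\Sigma+tI$. The exponent is therefore sharp. ∎

*Proof of Theorem 1(b).* Let (H) fail at level $\ell$. Choose

- a unit vector $v\perp\mathcal R^\ell+\mathcal E^\ell$ and a vector $h\in\mathcal R^{\ell-1}$ with $v^\top h=1$;
- vectors $q\perp\mathcal R^{\ell+1}$ and $g\in\mathcal R^\ell$ with $q^\top g=1$.

Every response satisfies $v^\top Z^\ell=0$. Call a response *special* if also $v^\top Z^{<\ell}=0$ and $q^\top Z^\ell=0$.

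*Step 1. Some special response $\tilde Z$ has a covariance $\Sigma$ whose optimal response $Z$ satisfies $q^\top Z^\ell\ne0$ and $\operatorname{range}Z_0=v^\perp$.*

Form a special response by taking $I-vv^\top$ at stage $0$, $(I-hv^\top)F_i$ at the other stages of level below $\ell$, $(I-gq^\top)F_i$ at level $\ell$, and $F_i$ elsewhere. Let $\Sigma^\circ$ be its covariance. By (6), every $\ker S_i(\Sigma^\circ)$ lies in $\operatorname{span}v$, and $v\in\ker S_{i_\ell}(\Sigma^\circ)$. Proposition 2 thus gives a proper pair $(\Lambda^\circ,\Gamma)$ for $\Sigma^\circ$, where $\Gamma$ is a positive multiple of $vv^\top$.

For $\Lambda$ near $\Lambda^\circ$, let $Z(\Lambda)$ be the response of the proper pair $(\Lambda,\Gamma)$. It is optimal for its own covariance, and $\operatorname{range}Z_0(\Lambda)=v^\perp$. The first minimization defining $\Psi_i$ gives $v^\top Z(\Lambda)^{<\ell}=0$. Put $Z^\circ=Z(\Lambda^\circ)$. If $q^\top(Z^\circ)^\ell\neq0$, we are done.

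Otherwise, take a stage $i$ of level $\ell$. Since $\Gamma\mathcal R_i=0$, the map $\Psi_i$ is invertible, so $Z_i^\circ$ has a column $z\ne0$. Also $p=R_iq\ne0$. The derivative of $q^\top z$ in the direction $X=pz^\top+zp^\top$ equals $-p^\top Xz<0$. Hence $Z=Z(\Lambda)$ satisfies $q^\top Z^\ell\ne0$ for some $\Lambda$ arbitrarily close to $\Lambda^\circ$. The matrix
$$Z_0Z_0^\top+Z^\ell(Z^\ell)^\top-(Z^\circ)^\ell\big((Z^\circ)^\ell\big)^\top$$
annihilates $v$, and is positive definite on $v^\perp$ when $\Lambda$ is close enough. Replace $Z_0$ by the square root of this matrix, and $Z^\ell$ by $(Z^\circ)^\ell$. The result is a special response $\tilde Z$ with covariance $\Sigma=ZZ^\top$.

*Step 2. The energy jumps at $\Sigma$.*

For small $\varepsilon>0$, put $v_\varepsilon=v+\varepsilon q$ and replace $\tilde Z^{<\ell}$ by
$$\Big(I-\frac{\varepsilon\,hq^\top}{1+\varepsilon q^\top h}\Big)\tilde Z^{<\ell}.$$
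This gives a response whose columns of level at most $\ell$ are orthogonal to $v_\varepsilon$. Its covariance is $\Sigma+E_\varepsilon$, where $E_\varepsilon=O(\varepsilon)$ and $v^\top E_\varepsilon v\ge0$. By (14) this covariance is a boundary point. Hence
$$\Sigma_{\varepsilon,t}=\Sigma+E_\varepsilon+t\varepsilon^2I$$
has $s=t\varepsilon^2$ for $t>0$.

Apply (14) to $v_\varepsilon$ and the optimal response $\hat Z$ for $\Sigma_{\varepsilon,t}$. Since $v_\varepsilon^\top\hat Z^\ell=\varepsilon q^\top\hat Z^\ell$, we obtain
$$|q^\top\hat Z^\ell|^2\le t\,|v_\varepsilon|^2.\tag{15}$$

Let $\theta=\frac12|q^\top Z^\ell|^2>0$. The responses $\hat Z$ with covariance $\Sigma$ and $|q^\top\hat Z^\ell|^2\le\theta$ form a compact set that excludes the unique optimum $Z$. On this set $J\ge V(\Sigma)+3\gamma$ for some $\gamma>0$. By (15), the set contains every limit point of $Z^\star(\Sigma_{\varepsilon,\theta})$ as $\varepsilon\to0$. So, for small $\varepsilon$,
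$$V(\Sigma_{\varepsilon,\theta})\ge V(\Sigma)+2\gamma.\tag{16}$$

*Step 3. The multiplier has order $1/s$.*

Scaling $Z_0$ by $\sqrt{1-\kappa}$ shows that, for a small fixed $\kappa>0$,
$$V(\Sigma-\kappa Z_0Z_0^\top)+\kappa\operatorname{Tr}W_0^{-1}Z_0Z_0^\top\le V(\Sigma)+\gamma/2 .$$
Consider $P=\kappa Z_0Z_0^\top+E_\varepsilon+t\varepsilon^2I$ in the splitting $v^\perp\oplus\operatorname{span}v$. Its first diagonal block is uniformly positive definite for small $\varepsilon$. Its off-diagonal block is $O(\varepsilon)$, independently of $t$, and its last entry is at least $t\varepsilon^2$. By the Schur complement, $P\succeq0$ for a fixed large $t>\theta$ and all small $\varepsilon$.

Inequality (4) now gives $V(\Sigma_{\varepsilon,t})\le V(\Sigma)+\gamma$ for small $\varepsilon$. By (9) and (16), the multiplier $\Lambda_\varepsilon$ of $\Sigma_{\varepsilon,\theta}$ satisfies
$$(t-\theta)\,\varepsilon^2\operatorname{Tr}\Lambda_\varepsilon\ge\gamma .$$
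Since $s(\Sigma_{\varepsilon,\theta})=\theta\varepsilon^2$, this and (16) prove (13).

Finally, $V$ is bounded on bounded subsets of $\mathcal S$. Applying (9) with $\Sigma'=\Sigma(\Lambda)\pm s\,xx^\top$ and $|x|=1$ gives $\|\Lambda\|=O(1/s)$ on such sets. ∎

In practice (8) is solved only approximately. By Proposition 2, $u^\Lambda=u^\star(\Sigma(\Lambda))$ for every $\Lambda\succ-W_0^{-1}$. Theorem 1 therefore gives an error bound for (7), which applies to boundary targets too.

**Corollary 1.** *Consider a regular problem. If (H) holds, then*
$$\|u^\Lambda-u^\star(\Sigma_F)\|_{L^2}\le C\,\|\Sigma(\Lambda)-\Sigma_F\|^{1/2},$$
*uniformly over $\Sigma_F$ in a bounded subset of $\mathcal S$ and over $\Lambda\succ-W_0^{-1}$ with residual at most $1$. If (H) fails, there are $\Sigma_F\in\mathcal S$ and matrices $\Lambda\succ-W_0^{-1}$ whose residuals tend to zero while the cost of $u^\Lambda$ exceeds $V(\Sigma_F)$ by a fixed positive amount.*

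**Corollary 2.** *Consider a regular problem.*

1. *Condition (H) holds if $\operatorname{range}B_k\subseteq\operatorname{range}G_k$ for all $k<N$.*
2. *For a time-invariant system with $G\ne0$, condition (H) is equivalent to*
$$\operatorname{rank}[B,\;AG,\;AB]=\operatorname{rank}[B,\;AG].\tag{17}$$

*Proof.* 1) Let $i=i_\ell$ with $2\le\ell\le d$, and let $i'$ be the preceding excited stage. For $i'\le k<i-1$ we have $G_k=0$, and hence $B_k=0$. Therefore
$$\mathcal R^{\ell-1}=\mathcal R_i+\operatorname{range}A_{N,i}B_{i-1}\subseteq\mathcal R^\ell+\operatorname{range}F_i .$$

2) All stages are excited. For $1\le j\le N$, stage $i=N+1-j$ has $\mathcal R_i=\operatorname{range}[B,\dots,A^{j-1}B]$ and $\operatorname{range}F_i=\operatorname{range}A^jG$. These subspaces $\mathcal R_i$ increase strictly with $j$ until they equal $\mathbb R^n$. So (H) says that
$$\operatorname{range}A^jB\subseteq\operatorname{range}[B,\dots,A^{j-1}B,A^jG]\qquad\text{for all }j\ge1 .$$
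The case $j=1$ is (17). Multiplying it by $A^{j-1}$ gives the other cases. ∎

## IV. Singular Initial Covariance

Theorem 1 of [1] is stated for $\Sigma_0\succeq0$ and optimizes over linear laws. By compactness, an optimal linear law exists exactly under the conditions of Proposition 1. Those conditions are easy to test, but the optimum is hard to find. The reduction below leads to a quadratic problem over orthonormal bases; see [14] for hardness results on general problems of that type.

**Theorem 2.** *Given rational data and a rational $\beta$, it is NP-hard to decide whether a linear law reaches $\Sigma_F$ with $J\le\beta$. This holds even if $A_k=I$, each $B_k$ has full row rank, the noise is scalar, and $\operatorname{rank}\Sigma_0=1$.*

*Proof.* We reduce from PARTITION [15]: given positive integers $\alpha_1,\dots,\alpha_p$, decide whether $\sum\alpha_k\sigma_k=0$ for some signs $\sigma_k=\pm1$.

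Let $n=2p+1$, with standard basis $e_1,\dots,e_p,f_1,\dots,f_p,h$. Put $N=2p-1$, $A_k=I$, $G_N=0$ and $\Sigma_F=I-hh^\top$. Define matrices $Q_i\succeq0$ by
$$Q_{k-1}=I-hh^\top-f_kf_k^\top\quad(1\le k\le p),\qquad Q_i=0\quad(p<i\le N),$$
$$z^\top Q_pz=\sum_{k<p}(e_k^\top z-e_{k+1}^\top z)^2+\Big(\sum_k\alpha_kf_k^\top z\Big)^2 .$$
Let $c_i=(i+1)(1+\max_j\operatorname{Tr}Q_j)$ and $W_i=(c_iI+Q_i)^{-1}$. Then $W_0\succ\dots\succ W_N\succ0$.

Rational matrices $B_k$ with $B_kB_k^\top=W_k-W_{k+1}$ can be found in polynomial time. Take an $LDL^\top$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary digits of $ab$. Pad with zero columns to a common input dimension.

Let $g_{k-1}=3e_k/(5(c_{k-1}+1))$ for $1\le k\le p$, and $g_i=h$ for $p\le i\le N$. Put $\Sigma_0=g_0g_0^\top$ and $G_{i-1}=g_i$ for $1\le i\le N$.

A response reaches $\Sigma_F$ exactly when its $2p$ columns form an orthonormal basis of $h^\perp$. By (3), the cost of the column $z$ at stage $i$ is then $\beta_i+\pi_i(z)$, where $\beta_i$ is an explicit rational constant and
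$$\pi_{k-1}(z)=\big[1-(e_k^\top z)^2-(f_k^\top z)^2\big]+\big(e_k^\top z-\tfrac35\big)^2\quad(k\le p),\qquad\pi_i(z)=z^\top Q_iz\quad(i\ge p).$$
All $\pi_i$ are nonnegative. With $\beta=\sum\beta_i$, we thus have $J\le\beta$ exactly when all of them vanish.

The first $p$ vanish exactly when the corresponding columns are $(3e_k+4\sigma_kf_k)/5$ with $\sigma_k=\pm1$. The next column $z$ is orthogonal to these, so $f_k^\top z=-\frac34\sigma_ke_k^\top z$. A unit vector of this form in $h^\perp$ with $\pi_p(z)=0$ exists exactly when $\sum\alpha_k\sigma_k=0$. The remaining columns complete the basis freely. ∎

## V. Examples

### A. Example: A Time-Invariant System

The first example in [1] has
$$A=\begin{bmatrix}1.9986&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0.03125\\0\end{bmatrix},\qquad G=\begin{bmatrix}0\\0.03\end{bmatrix}.$$
Here $AG$ is parallel to $B$, while $AB$ is not. Test (17) fails, so the minimum energy of this system is discontinuous. The particular target used in [1] is interior and is unaffected. For any vector $G$ with nonzero first entry, (17) holds and Theorem 1(a) applies.

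### B. Example: An Explicit Jump

Let $n=2$, $N=1$, $A_0=A_1=B_0=\Sigma_0=I$, $B_1=\operatorname{diag}[0,1]$, $G_0=e_2$ and $G_1=0$. Take the target $\sigma\sigma^\top$ with $\sigma=(\varepsilon,1)^\top$.

The column $Z_1$ must be parallel to both $e_2$ and $\sigma$. For $\varepsilon\ne0$ it must vanish, at cost $1$. Then $Z_0=\sigma o^\top$ with $|o|=1$, and minimizing over $o$ gives
$$V(\sigma\sigma^\top)=3+\varepsilon^2-\sqrt{1+4\varepsilon^2}\;\longrightarrow\;2\qquad(\varepsilon\to0).$$
For $\varepsilon=0$, the response $Z_0=0$, $Z_1=e_2$ costs only $3/2$. An arbitrarily small tilt of the target forces the controller to cancel a disturbance that it could otherwise keep.

## VI. Conclusions

For regular problems, condition (H) separates Hölder stability with exponent $1/2$ from discontinuity of the minimum energy. It also fixes the worst-case growth of the multiplier, and decides whether a small residual in (8) certifies a nearly optimal controller uniformly over bounded sets of targets. With a singular initial covariance, optimal linear steering is NP-hard.

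Our constants depend on the system and the horizon, and are not explicit. Estimating them, and classifying stability for non-regular problems, are left open.

## Appendix: Proof of Proposition 3

Constants $c>0$ and those in $O(\cdot)$ depend only on the system and on $\mathcal B$. Write $Z=Z^\star(\Sigma)$ and $\delta=\|\Delta\|/\sqrt s$. Since $s$ is bounded, $\Delta=O(\delta)$. Since $ZZ^\top=\Sigma$, we have $Z=O(1)$. Also $D^{-1}=Z_0F_0^{-1}W_0=O(1)$, so $D\succeq cI$.

*Step 1. Reduction to a comparison variation.*

A *variation* is a matrix $\tau$ of the shape of $Z$ whose block $\tau_i$ has columns in $\mathcal R_i$. It is *tangent* if $\tau Z^\top+Z\tau^\top=0$. Stationarity in the definition of $\Psi_i$ says that, for every variation $\tau$,
$$\langle DZ-Y,\tau\rangle=0,\qquad Y_i:=W_0^{-1}Z_i-W_i^+(Z_i-F_i).\tag{18}$$
Here $Y=O(1)$, and $Y_0=W_0^{-1}F_0$ is a fixed invertible matrix.

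Let $\xi$ be the derivative of $Z^\star$ in the direction $\Delta$. It is a variation, and $\xi Z^\top+Z\xi^\top=\Delta$. Define $(H\tau)_i=(W_i^+-W_0^{-1})\tau_i$. Then $\langle H\tau,\tau\rangle\ge0$ for all variations. Differentiate (18). For tangent $\tau$ the term $\langle\dot\Lambda Z,\tau\rangle$ vanishes, because $Z\tau^\top$ is skew. Hence
$$\langle(D+H)\xi,\tau\rangle=0\qquad\text{for tangent }\tau .$$

We will construct a variation $\eta$ such that
$$\eta Z^\top+Z\eta^\top=\Delta,\qquad\eta=O(\delta),\qquad\langle D\eta,\tau\rangle=O(\delta\|\tau\|)\ \text{ for tangent }\tau.\tag{19}$$
Then $\tau=\xi-\eta$ is tangent, and
$$c\|\tau\|^2\le\langle(D+H)\tau,\tau\rangle=-\langle(D+H)\eta,\tau\rangle=O(\delta\|\tau\|).$$
This gives $\xi=O(\delta)$, as required. The difficulty in (19) is that $D$ is unbounded.

*Step 2. A bounded change of coordinates makes $D$ block diagonal.*

Let $Q_\ell$ be the $D$-orthogonal projector onto $\mathcal R^\ell$. Let $z$ be a column of $Z$ of level $\ell$, and let $f$ and $y$ be the corresponding columns of $F_i$ and $Y_i$. For $x=Q_\ell z$, (18) gives
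$$c|x|^2\le x^\top Dx=x^\top Dz=x^\top y .$$
So $Q_\ell z=O(1)$, and $Q_\ell f=Q_\ell z-(z-f)=O(1)$. Thus $Q_\ell$ is uniformly bounded on the fixed subspace $\mathcal R^\ell+\mathcal E^\ell$. By (H), it is uniformly bounded on $\mathcal R^{\ell-1}$ for $2\le\ell\le d$. Also $Q_{d+1}=0$.

Let the columns of $E_k$ be a fixed orthonormal basis of $\mathcal R^k\cap(\mathcal R^{k+1})^\perp$. Put
$$T_k=(I-Q_{k+1})E_k,\qquad T=[T_1,\dots,T_d].$$
Then $T=O(1)$. It is unit block triangular in the basis $[E_1,\dots,E_d]$, so $T^{-1}=O(1)$. The columns of $T_k$ lie in $\mathcal R^k$ and are $D$-orthogonal to $\mathcal R^{k+1}$. Hence
$$T^\top DT=\operatorname{diag}[D_1,\dots,D_d].$$

From now on, multiply $Z$ and all variations by $T^{-1}$, and replace $Y$, $\Delta$, $D$ by $T^\top Y$, $T^{-1}\Delta T^{-\top}$, $T^\top DT$. This preserves the form of (18) and (19), and changes norms by bounded factors. A variation is now a matrix whose block row $k$ is supported on the columns of level at most $k$.

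For a matrix $X$ of the shape of $Z$, let $X_{(k)}$ be block row $k$ restricted to those columns. Let $X_{(<k)}$ be block rows $1,\dots,k-1$ restricted to the same columns. With $P_k=D_k^{-1}$, equation (18) becomes
$$Z_{(k)}=P_kY_{(k)}.\tag{20}$$

*Step 3. Three lower bounds.*

Fix $k$, and put $\Theta=Z_{(<k)}$. For $k=1$ this matrix is empty, and terms containing it are omitted.

(i) $P_k\succeq c\sqrt s\,I$. A combination $b$ of the rows in block $k$ corresponds, in the original coordinates, to a vector $v\perp\mathcal R^{k+1}$ with $|v|\ge c|b|$. By (14) and (20),
$$c\,s|b|^2\le|b^\top Z_{(k)}|^2=O(|P_kb|^2).$$
This proves (i), and with it the bound $\|D\|=O(s^{-1/2})$.

(ii) $\Theta\Theta^\top\succeq cI$. In the original coordinates, we must bound $|v^\top Z^{\le k}|$ from below for unit vectors $v\perp\mathcal R^k$. Let $\ell\le k$ be the least index with $v\perp\mathcal R^\ell$. Then $\ell\ge2$, and (H) shows that $v$ is not orthogonal to $\mathcal E^\ell$. Since $v^\top Z_i=v^\top F_i$ at level $\ell$, we have $v^\top Z^{\le k}\ne0$ for every response. Compactness, over such unit vectors and over responses in a closed ball, makes the bound uniform.

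By (ii), we can write $Y_{(k)}=M\Theta+Y^\perp$ with $Y^\perp\Theta^\top=0$ and $M,Y^\perp=O(1)$.

(iii) $\Omega:=Y^\perp(Y^\perp)^\top\succeq cI$. On the columns of stage $0$, (20) expresses each row of $\Theta$ through the block rows $1,\dots,k-1$ of $Y_0$. On those columns, therefore, $b^\top Y^\perp=a^\top Y_0$ for a vector $a$ whose block $k$ equals $b$. Since $Y_0^{-1}=O(1)$, we get $|b^\top Y^\perp|\ge c|a|\ge c|b|$.

*Step 4. Construction of $\eta$.*

The equation in (19) is equivalent to the following equations for $k=1,\dots,d$:
$$\eta_{(k)}\Theta^\top+Z_{(k)}\eta_{(<k)}^\top=\Delta_{k,<k},\qquad\eta_{(k)}Z_{(k)}^\top+Z_{(k)}\eta_{(k)}^\top=\Delta_{kk}.\tag{21}$$
Suppose the earlier block rows have been found and are $O(\delta)$. We seek
$$\eta_{(k)}=L\Theta+XY^\perp,\qquad X=X^\top .$$
The first equation in (21) reads $L\Theta\Theta^\top=\Delta_{k,<k}-Z_{(k)}\eta_{(<k)}^\top$. By (ii) it has a solution $L=O(\delta)$.

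Put $K=L\Theta Y_{(k)}^\top=O(\delta)$. By (20), the second equation reads
$$X\Omega P_k+P_k\Omega X=\Delta_{kk}-KP_k-P_kK^\top .$$
Let $\hat X,\hat P,\hat\Delta$ be $X,P_k,\Delta_{kk}$ multiplied on both sides by $\Omega^{1/2}$, and let $\hat K=\Omega^{1/2}K\Omega^{-1/2}$. Then
$$\hat X\hat P+\hat P\hat X=\hat\Delta-\hat K\hat P-\hat P\hat K^\top .$$
By (i) and (iii), the eigenvalues $p_a$ of $\hat P$ are at least $c\sqrt s$, and $\hat K=O(\delta)$. In an orthonormal eigenbasis of $\hat P$, the symmetric solution is
$$\hat X_{ab}=\frac{\hat\Delta_{ab}-p_b\hat K_{ab}-p_a\hat K_{ba}}{p_a+p_b}=O(\delta).$$
The same cancellation underlies the Lipschitz bound for the matrix absolute value [16]. Thus $X=O(\delta)$ and $\eta_{(k)}=O(\delta)$, which completes the induction.

*Step 5. Pairing with a tangent variation.*

By (20),
$$\eta_{(k)}=L'\Theta+XD_kZ_{(k)},\qquad L'=L-XM=O(\delta).$$
Therefore
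$$\langle D_k\eta_{(k)},\tau_{(k)}\rangle=\langle L',\,D_k\tau_{(k)}\Theta^\top\rangle+\operatorname{Tr}\big[D_kXD_k\,Z_{(k)}\tau_{(k)}^\top\big].$$
A tangent $\tau$ satisfies (21) with zero right-hand sides. The first of those equations and (20) give
$$D_k\tau_{(k)}\Theta^\top=-Y_{(k)}\tau_{(<k)}^\top=O(\|\tau\|).$$
The second says that $Z_{(k)}\tau_{(k)}^\top$ is skew. Since $D_kXD_k$ is symmetric, the trace term vanishes. Summing over $k$ proves the last claim in (19), and hence the proposition. ∎
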